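\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\title{Lower Bounds on Scenario Coupling in Quasidifferentials of the Expectation of Nonsmooth Random Integrands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The known formula for a quasidifferential of the two-stage expectation functional $\E[f(x, y(\cdot), \cdot)]$ treats one scenario at a time. We determine how far such a formula can be extended when $k$ scenarios are allowed to interact. First we consider $N$ equally likely scenarios and positively homogeneous Lipschitz integrands that vanish at $y = 0$. If the first stage has dimension at least two, then limiting interactions to $k < N$ scenarios enlarges the least radius of a quasidifferential by a factor whose supremum is exactly $N/k$. Next, in the same dimensions and on any nonatomic probability space, we construct DC expectation functionals whose quasidifferentials at a minimizer require interactions of any prescribed order, including infinite order. Finally, we show that dimension two is the threshold: for the same class of integrands and a scalar first stage, one scenario at a time suffices, at the cost of an absolute constant.
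\end{abstract}

\section{Introduction}

A two-stage stochastic program can be posed as the minimization, under pointwise constraints, of the functional
\begin{equation} \label{eq:Functional}
  \I(x, y) = \int_{\Omega} f(x, y(\omega), \omega) \, dP(\omega),
\end{equation}
where $x \in \R^d$ is the first stage decision and the random vector $y \in L^p$ is the second stage decision \cite{Shapiro}. For a nonsmooth and nonconvex $f$, optimality conditions and numerical methods often start by splitting $\I$, or its directional derivative, into a convex and a concave part. Such splittings are provided by DC (difference-of-convex) decompositions, codifferentials and quasidifferentials \cite{DemyanovRubinov}.

The available results split the integrand first and integrate afterwards, following the pattern of the convex case \cite{RockafellarWets}. Lin, Huang, Xia and Li \cite{Lin} studied quasidifferentials for integrands independent of $y$. Dolgopolik \cite[Thrm.~1 and Crlr.~1]{Dolgopolik} computed a codifferential and a quasidifferential of \eqref{eq:Functional} under growth conditions that bound the $x$-components of a codifferential of $f$ in $L^1$ and its $y$-components in $L^{p'}$. He also proposed a scenario-wise DC decomposition of penalty functions \cite[Remark~6]{Dolgopolik}, and obtained analogous formulae on Sobolev spaces \cite{DolgopolikESAIM}. Recently, Atenas et al.\ \cite{Atenas} characterised the integrands that become locally convex upon adding a quadratic with an integrable random coefficient. In the deterministic setting, minimal splittings were studied in \cite{Pallaschke,Brandenburg}, and Griewank and Toint \cite{GriewankToint} examined when the terms of a locally convex partially separable function can be made locally convex.

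Our aim is to find the limits of the formula from \cite{Dolgopolik}. Each term of $\I$ involves a single scenario, so one might expect that a quasidifferentiable $\I$ always has a quasidifferential with the same property. Failing that, one might hope to manage with double expectations, or with $k$-fold ones for some fixed $k$. We prove that none of these suffices. To the best of our knowledge, the papers above and the related literature contain no lower bounds of this kind.

We measure a quasidifferential by its \emph{order}, the number of scenarios that interact in it, and by its \emph{radius}, the supremum of the norms of its elements. As only directional derivatives matter, we work at the origin with positively homogeneous Lipschitz integrands normalised by $f(x, 0, \omega) = 0$. For $N$ equally likely scenarios and $d \ge 2$, Theorem~\ref{thrm:Finite} shows that restricting the order to $k < N$ multiplies the least radius by $N/k$ in the worst case, and that this entire loss can occur between the orders $k + 1$ and $k$. For nonatomic $P$ and $d \ge 2$, Theorem~\ref{thrm:Nonatomic} shows that each of $2, 3, \ldots, \infty$ is the least order for some uniformly Lipschitz integrand with a DC expectation. Theorem~\ref{thrm:Scalar} shows that the restriction $d \ge 2$ cannot be removed.

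The examples use the classical construction of $k$-wise independent random variables from polynomials over a finite field \cite{Joffe}. The principle that such distributions obstruct one-sided approximation by sums of functions of $k$ variables is familiar in complexity theory \cite{Bazzi}. The main work here is to embed this obstruction into a continuous problem while keeping a small decomposition that is jointly convex in $(x, y)$.

Section~\ref{sect:Prelim} contains the definitions. Finitely many scenarios are treated in Section~\ref{sect:Finite}. General probability spaces are the subject of Section~\ref{sect:General}, with the examples given in Subsection~\ref{subsect:Examples} and the case $d = 1$ in Subsection~\ref{subsect:Scalar}.

\section{Preliminaries}
\label{sect:Prelim}

Throughout, $(\Omega, \mathfrak{A}, P)$ is a probability space, $m \ge 1$, $1 \le p \le \infty$, and $1/p + 1/p' = 1$. The space $X = \R^d \times L^p(\Omega, \mathfrak{A}, P; \R^m)$ carries the norm $|x| + \| y \|_p$, where $|\cdot|$ is the Euclidean norm. We write $t_+ = \max\{ t, 0 \}$ and denote the indicator of a set $A$ by $\one_A$. Piecewise linear functions are continuous and have finitely many pieces.

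\begin{definition}
A function $F \colon X \to \R$ is \emph{quasidifferentiable} at $z \in X$ if it is directionally differentiable there and $F'(z; \cdot) = T - S$ for some continuous sublinear functions $T$ and $S$. We identify $(T, S)$ with the pair of convex weak${}^*$ compact sets $[\partial T(0), - \partial S(0)]$ and call it a \emph{quasidifferential} of $F$ at $z$. Its \emph{radius} is the supremum of the dual norm over these two sets, that is, the larger of the Lipschitz constants of $T$ and $S$.
\end{definition}

\begin{definition} \label{def:Order}
A function $F \colon X \to \R$ has \emph{order at most} $k$ if for every finite measurable partition $A_1, \ldots, A_N$ of $\Omega$ the function
\[
  G(x, y_1, \ldots, y_N) = F\Big( x, \sum_{i = 1}^N y_i \one_{A_i} \Big), \quad y_i \in \R^m,
\]
is a finite sum of functions, each depending only on $x$ and at most $k$ of the vectors $y_i$. The \emph{order} of $F$ is the least such $k$, or $\infty$ if there is none. The order of a quasidifferential $(T, S)$ is the larger of the orders of $T$ and $S$.
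\end{definition}

The summands in this definition need not be convex. In particular, every well defined $k$-fold expectation
\begin{equation} \label{eq:Multiple}
  \int_{\Omega^k} s\big( x, y(\omega_1), \ldots, y(\omega_k), \omega_1, \ldots, \omega_k \big) \, dP(\omega_1) \cdots dP(\omega_k)
\end{equation}
has order at most $k$, and remains so after adding any function of $x$. The quasidifferential from \cite[Crlr.~1]{Dolgopolik} has order at most one.

\begin{remark} \label{rmrk:Order}
(i)~Functions of order at most $k$ form a linear space closed under pointwise limits. Indeed, let $y^J$ be obtained from $(y_1, \ldots, y_N)$ by setting the entries outside $J$ to zero, and put $G_K = \sum_{J \subseteq K} (-1)^{|K \setminus J|} G(x, y^J)$. Then $G = \sum_K G_K$, and $G$ has the required form iff $G_K = 0$ whenever $|K| > k$.

(ii)~Consequently, taking the directional derivative at the origin does not increase the order. A representation of $\I$ as a difference of continuous convex functions of order at most $k$ therefore yields a quasidifferential of order at most $k$ at the origin. So does a codifferential at the origin whose max and min terms have order at most $k$. Thus our lower bounds on the order apply to DC decompositions and codifferentials as well.
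\end{remark}

By an integrand we mean a function $f \colon \R^d \times \R^m \times \Omega \to \R$ measurable in $\omega$. It has \emph{moduli} $(\beta, \gamma)$ if for a.e.\ $\omega$ and all $x, x', y, y'$
\[
  |f(x, y, \omega) - f(x', y', \omega)| \le \beta(\omega) |x - x'| + \gamma(\omega) |y - y'|.
\]

\noindent\textbf{Assumption~H.} The integrand $f$ has the following properties:
\begin{enumerate}
\item it is positively homogeneous in $(x, y)$;
\item it has moduli $(\beta, \gamma)$ with $\beta \in L^1$ and $\gamma \in L^{p'}$;
\item $f(x, 0, \omega) = 0$ for all $x$ and $\omega$.
\end{enumerate}

In the setting of \cite{Dolgopolik}, the directional derivative of $\I$ at any point is the expectation of an integrand with the first two properties. The third one is achieved by subtracting $f(x, 0, \omega)$. This changes $\I$ by the function $\I(x, 0)$, which has order zero and is a difference of continuous sublinear functions whenever $\I$ is. The normalisation excludes trivial examples in which functions of $x$ alone cancel between scenarios.

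Under Assumption~H one has $\I'(0; \cdot) = \I$. Denote by $\rho(\I)$ the infimum of the radii of all quasidifferentials of $\I$ at the origin, and by $\rho_k(\I)$ the infimum over those of order at most $k$, where $\inf \emptyset = + \infty$.

\section{Quasidifferentials of Bounded Order for Finitely Many Scenarios}
\label{sect:Finite}

In this section $\Omega = \{ 1, \ldots, N \}$, the measure $P$ is uniform, and $y_i = y(i)$.

\begin{theorem} \label{thrm:Finite}
Let $d \ge 2$ and $1 \le k < N$. Every integrand satisfying Assumption~H obeys the inequality
\begin{equation} \label{eq:Upper}
  \rho_k(\I) \le \frac{N}{k} \, \rho(\I).
\end{equation}
On the other hand, for every $\varepsilon \in (0, 1)$ there is a nonnegative piecewise linear integrand satisfying Assumption~H such that
\begin{equation} \label{eq:Lower}
  \rho(\I) \le \rho_{k + 1}(\I) \le \frac{k}{N} + 2 \varepsilon, \qquad \rho_k(\I) \ge 1 - \varepsilon.
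\end{equation}
In particular, the constant $N/k$ is optimal.
\end{theorem}

Let us first describe the idea. Each scenario has small concave ridges lying on $n$ rays of the $x$-plane, and $y_i$ selects the positions of these ridges along the rays. Ridges at different positions of one ray are all compensated by a single convex kink, while coinciding ridges add up. We arrange that, for any $y$, more than $k$ ridges coincide only on a small fraction of the rays. Yet, for each ray, all $N$ ridges coincide when $y$ is drawn from a certain $k$-wise independent distribution, and a function of order $k$ has the same mean under all these distributions.

We construct the example for $d = 2$, $m = 1$ and establish its properties in three lemmas. Fix $\varepsilon \in (0, 1)$ and a nonempty open interval $\Theta \subseteq (0, \varepsilon)$, and put
\[
  U = \{ x \in \R^2 \mid x_1 > 0, \ x_2 / x_1 \in \Theta \}.
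\]
Take a prime $q \ge 6 \cdot 2^N / \varepsilon$, and let $V = \mathbb{F}_q^N$, $n = |V| = q^N$, and
\[
  C = \big\{ (\pi(1), \ldots, \pi(N)) \bigm| \pi \text{ is a polynomial over } \mathbb{F}_q, \ \deg \pi < k \big\}.
\]
The set $C$ is a linear subspace of $V$ with $q^k$ elements. By Lagrange interpolation, its projection onto any $k$ coordinates is a bijection onto $\mathbb{F}_q^k$.

Choose $h > 0$ and numbers $\theta_a$, $a \in V$, so that the intervals $[\theta_a - h, \theta_a + h]$ are pairwise disjoint and lie in $\Theta$. Next choose positive numbers $\xi_{i, \alpha}$ ($i \in \Omega$, $\alpha \in \mathbb{F}_q$) and $r_{a, c}$ ($a \in V$, $c \in C$) whose logarithms are jointly linearly independent over $\mathbb{Q}$, with
\begin{equation} \label{eq:Radii}
  |r_{a, c} - 1| \le \frac{\varepsilon h}{4 n}.
\end{equation}
Put $z_{i, a, c} = \xi_{i, a_i + c_i} / r_{a, c}$. Let $\mathcal{K}$ be the family of all subsets of $\Omega$ with $k + 1$ elements. For $K \in \mathcal{K}$ and $a \in V$ define the finite set
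\[
  Z_{K, a} = \Big\{ (z_{i, a, c^i})_{i \in K} \Bigm| c^i \in C \text{ for each } i \in K \Big\} \subset (0, + \infty)^K.
\]

\begin{lemma} \label{lem:Selectors}
For every $K \in \mathcal{K}$ there are continuous positively homogeneous functions $u_{K, a} \colon \R^K \to [0, + \infty)$, $a \in V$, and a function $Q_K \colon \R^K \to \R$ such that:
\begin{enumerate}
\item[(i)] $u_{K, a} \ge 3$ on $Z_{K, a}$;
\item[(ii)] at each point of $\R^K$ at most $n/q$ of the functions $u_{K, a}$ are positive;
\item[(iii)] $Q_K + \sum_{a \in B} u_{K, a}$ is sublinear for every $B \subseteq V$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that a ray from the origin meets at most $n/q$ of the sets $Z_{K, a}$. Suppose that $a \ne b$ and that the vectors $(z_{i, a, c^i})_{i \in K}$ and $(z_{i, b, \tilde{c}^i})_{i \in K}$ are proportional. Then for any distinct $i, j \in K$
\[
  \frac{\xi_{i, a_i + c^i_i}}{\xi_{j, a_j + c^j_j}} \cdot \frac{r_{a, c^j}}{r_{a, c^i}}
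  = \frac{\xi_{i, b_i + \tilde{c}^i_i}}{\xi_{j, b_j + \tilde{c}^j_j}} \cdot \frac{r_{b, \tilde{c}^j}}{r_{b, \tilde{c}^i}}.
\]
Independence of the logarithms gives $c^i = c^j$, $\tilde{c}^i = \tilde{c}^j$, and $a_i + c^i_i = b_i + \tilde{c}^i_i$. Hence $b - a$ agrees on $K$ with an element of $C$, which is also true for $b = a$. For a fixed $a$ there are $q^k \cdot q^{N - k - 1} = n/q$ such vectors $b$, as claimed.

Let $\Sigma(y) = \sum_{i \in K} y_i$, and let $R$ be the finite set of points $z / \Sigma(z)$ with $z \in \bigcup_a Z_{K, a}$. Choose $\sigma > 0$ so that the balls of radius $\sigma$ centred at the points of $R$ are pairwise disjoint. For $e \in R$ put
\[
  D_e(y) = |y - \Sigma(y) e|, \qquad w_e(y) = \big( \sigma \Sigma(y) - D_e(y) \big)_+.
\]
One has $w_e(y) > 0$ iff $\Sigma(y) > 0$ and $|y / \Sigma(y) - e| < \sigma$. So at each point at most one $w_e$ is positive. Let $u_{K, a}$ be the sum of $\Gamma w_e$ over those $e \in R$ whose ray meets $Z_{K, a}$. Then (i) holds for large $\Gamma > 0$, and (ii) follows from the first paragraph. The functions $D_e$ and $w_e + D_e = \max\{ \sigma \Sigma, D_e \}$ are sublinear, and each $\Gamma w_e$ occurs in $\sum_{a \in B} u_{K, a}$ at most $n$ times. Hence (iii) holds with $Q_K = n \Gamma \sum_{e \in R} D_e$.
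\end{proof}

Now choose $\eta \in (0, h)$ small enough for the following conditions to hold:
\begin{enumerate}
\item[(E1)] for fixed $i$ and $a$, the intervals $[z_{i, a, c} - \eta, z_{i, a, c} + \eta]$, $c \in C$, are pairwise disjoint and lie in $(0, + \infty)$;
\item[(E2)] for all $K$ and $a$, one has $u_{K, a} \ge 2$ at all points within $\ell^{\infty}$-distance $\eta$ of $Z_{K, a}$;
\item[(E3)] $\eta \, q^k (1 + \max_{i, a, c} z_{i, a, c}) \le \varepsilon / 4$.
\end{enumerate}
The centres in (E1) are distinct by the independence of the logarithms, so this is possible. Put $\ell_a(x) = |x_2 - \theta_a x_1|$ and define
\begin{gather*}
  g_{i, a, c}(x, y_i) = \eta^2 x_1 - \eta \, |y_i - z_{i, a, c} x_1| - \ell_a(x),
  \\
  \psi_i(x, y_i) = \frac{1}{n} \sum_{a \in V} \sum_{c \in C} \big( g_{i, a, c}(x, y_i) \big)_+,
  \qquad F(x, y) = \frac{1}{N} \sum_{i = 1}^N \psi_i(x, y_i).
\end{gather*}
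Call a triple $(i, a, c)$ \emph{active} at a point $(x, y)$ with $x \ne 0$ if $g_{i, a, c}(x, y_i) \ge 0$. For an active triple
\begin{equation} \label{eq:Active}
  x_1 > 0, \qquad |x_2 / x_1 - \theta_a| \le \eta^2 < h, \qquad |y_i / x_1 - z_{i, a, c}| \le \eta.
\end{equation}
Thus all triples active at one point have the same $a$, and by (E1) they have distinct $i$. For $x = 0$ no $g_{i, a, c}$ is positive. It follows that $n \psi_i = \max_{a, c} (g_{i, a, c})_+$. Each $g_{i, a, c}$ is $2$-Lipschitz by (E3), and $2/n \le \varepsilon$. Therefore
\begin{equation} \label{eq:Psi}
  \psi_i \text{ is $\varepsilon$-Lipschitz, and } \psi_i(x, y_i) = 0 \text{ unless } x \in U \text{ and } y_i > 0.
\end{equation}

\begin{lemma} \label{lem:Good}
There is a sublinear function $S \colon \R^2 \times \R^N \to \R$, $(k/N + \varepsilon)$-Lipschitz in $x$, such that $S + F$ is sublinear. It is a finite sum of sublinear functions, each depending on $x$ and at most $k + 1$ coordinates of $y$.
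\end{lemma}

\begin{proof}
For $K \in \mathcal{K}$ write $y_K = (y_i)_{i \in K}$ and put
\[
  M_K(x, y) = Q_K(y_K) + \max_{B \subseteq V, \ |B| = n/q} \ \sum_{b \in B} \big( \ell_b(x) + u_{K, b}(y_K) \big).
\]
By Lemma~\ref{lem:Selectors}(iii) this is a maximum of sublinear functions. Let $S = S^1 + S^2 + S^3$, where
\[
  S^1 = \frac{\eta}{N n} \sum_{i, a, c} |y_i - z_{i, a, c} x_1|, \qquad
  S^2 = \frac{k}{N n} \sum_{a \in V} \ell_a, \qquad
  S^3 = \frac{1}{n} \sum_{K \in \mathcal{K}} M_K.
\]
Each $\ell_a$ is $(1 + \varepsilon/2)$-Lipschitz and $|\mathcal{K}| / q \le \varepsilon / 6$. Together with (E3), this bounds the Lipschitz constant of $S$ in $x$ by
\[
  \frac{\varepsilon}{4} + \Big( \frac{k}{N} + \frac{\varepsilon}{6} \Big) \Big( 1 + \frac{\varepsilon}{2} \Big) \le \frac{k}{N} + \varepsilon.
\]

It remains to prove that $S + F$ is convex. Fix a point $(\bar{x}, \bar{y})$ with $\bar{x} \ne 0$, and let $\nu \le N$ be the number of triples active at it. The terms of $F$ corresponding to inactive triples vanish near this point. In particular, $S + F$ is convex near it if $\nu = 0$. Let $\nu \ge 1$, and let $a$ be the common second entry of the active triples. The identity
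\[
  (g_{i, a, c})_+ + \eta |y_i - z_{i, a, c} x_1| + \ell_a
  = \max\big\{ \eta^2 x_1, \ \eta |y_i - z_{i, a, c} x_1| + \ell_a \big\}
\]
shows that $F + S^1 + \frac{\nu}{N n} \ell_a$ is convex near $(\bar{x}, \bar{y})$. We claim that so is $S^2 + S^3 - \frac{\nu}{N n} \ell_a$.

\textbf{Case $\nu \le k$.} Here $S^2 - \frac{\nu}{N n} \ell_a$ is convex everywhere, and the claim follows.

\textbf{Case $\nu > k$.} Let $K$ consist of the first entries of $k + 1$ active triples. By \eqref{eq:Active}, (E2) and homogeneity, $u_{K, a}(\bar{y}_K) \ge 2 \bar{x}_1 > 0$. Also $\ell_b(\bar{x}) < \bar{x}_1$ for all $b \in V$, because both $\bar{x}_2 / \bar{x}_1$ and $\theta_b$ lie in $(0, 1)$. Suppose that $|B| = n/q$ and $a \notin B$. By Lemma~\ref{lem:Selectors}(ii) there is $b \in B$ with $u_{K, b}(\bar{y}_K) = 0$, and replacing $b$ by $a$ strictly increases the sum in the definition of $M_K(\bar{x}, \bar{y})$. So at $(\bar{x}, \bar{y})$, and by continuity in its neighbourhood, the maximum may be restricted to the sets $B$ containing $a$. In this neighbourhood $M_K - \ell_a$ is a maximum of convex functions. As $\nu \le N$, the claim follows.

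Thus $S + F$ is locally convex outside the subspace $\{ x = 0 \}$, and so it is convex on every segment that misses this subspace. The subspace has codimension two, so every segment is a limit of such segments. By continuity $S + F$ is convex.
\end{proof}

\begin{lemma} \label{lem:Bad}
Let $S \colon \R^2 \times \R^N \to \R$ be any function that is convex and $L$-Lipschitz in $x$ for every $y$. Then $L \ge 1 - \varepsilon$ in each of the following cases:
\begin{enumerate}
\item[(i)] $S$ has order at most $k$, and $S + F$ is convex in $x \in U$ for every $y$;
\item[(ii)] for some $i$ the function $S + \psi_i$ is convex in $x \in U$ for every $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a \in V$ define
\[
  \Delta_a(y) = \frac{S((1, \theta_a + h), y) - 2 S((1, \theta_a), y) + S((1, \theta_a - h), y)}{h}.
\]
The slopes of $S((1, \cdot), y)$ are nondecreasing and lie in $[-L, L]$, and the intervals $[\theta_a - h, \theta_a + h]$ are disjoint. Hence
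\begin{equation} \label{eq:Budget}
  \sum_{a \in V} \Delta_a(y) \le 2 L \quad \forall y \in \R^N.
\end{equation}

(i)~For $b \in V$ put $y^b = (\xi_{1, b_1}, \ldots, \xi_{N, b_N})$. Fix $a \in V$ and $c \in C$, and let $r = r_{a, c}$ and $y = y^{a + c}$. Then $y_i = z_{i, a, c} \, r$, so for all $i$ and all small $|t|$
\begin{equation} \label{eq:Ridge}
  \psi_i\big( (r, r \theta_a + t), y_i \big) = \frac{\eta^2 r - |t|}{n}.
\end{equation}
The same formula holds for $F$. Since $S + F$ is convex in $x \in U$, the slope of the convex function $\varphi(t) = S((r, r \theta_a + t), y)$ jumps at zero by at least $2/n$. Therefore $\varphi(h) - 2 \varphi(0) + \varphi(-h) \ge 2 h / n$. By \eqref{eq:Radii}, the distance between $(r, r \theta_a + t)$ and $(1, \theta_a + t)$ is at most $\varepsilon h / (2 n)$. Consequently,
\begin{equation} \label{eq:Jump}
  \Delta_a(y) \ge \frac{2}{n} (1 - \varepsilon L).
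\end{equation}
The map $b \mapsto \Delta_a(y^b)$ is a sum of functions of at most $k$ coordinates of $b$. Any $k$ coordinates have the same joint law under the uniform distributions on $V$ and on $a + C$. Thus
\[
  \frac{1}{n} \sum_{b \in V} \Delta_a(y^b) = \frac{1}{|C|} \sum_{c \in C} \Delta_a(y^{a + c}) \ge \frac{2}{n} (1 - \varepsilon L).
\]
Summing over $a$ and using \eqref{eq:Budget}, we get $L \ge 1 - \varepsilon L$, whence $L \ge 1 - \varepsilon$.

(ii)~Fix any $y$ with $y_i = \xi_{i, 0}$. For each $a \in V$ there is $c \in C$ with $a_i + c_i = 0$. Then \eqref{eq:Ridge} holds for this $i$ with $r = r_{a, c}$, and \eqref{eq:Jump} follows as before. Summation over $a$ again gives $L \ge 1 - \varepsilon L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:Finite}]
Inequality \eqref{eq:Upper} follows by the standard device of averaging over subsets of coordinates. Let $\I = T - S$ with $L$-Lipschitz sublinear $T$ and $S$. Put
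\[
  \widetilde{S}(x, y) = \frac{N}{k} \binom{N}{k}^{-1} \sum_{|J| = k} S(x, \one_J y)
\]
and define $\widetilde{T}$ likewise. These functions are sublinear, $(N L / k)$-Lipschitz, and of order at most $k$. Each scenario belongs to a fraction $k/N$ of the sets $J$, and $f(x, 0, i) = 0$. Hence $\widetilde{T} - \widetilde{S} = \I$.

To prove \eqref{eq:Lower}, let first $d = 2$, $m = 1$, and take $S$ from Lemma~\ref{lem:Good}. Replace $y$ by $\lambda y$ in $\psi_i$, $F$ and $S$, where $\lambda \in (0, 1]$. Property \eqref{eq:Psi} and Lemmas~\ref{lem:Good} and \ref{lem:Bad} are unaffected. For small $\lambda$ we have in addition that
\begin{equation} \label{eq:Rescaled}
  S \text{ and } T := S + F \text{ are } \Big( \frac{k}{N} + 2 \varepsilon \Big)\text{-Lipschitz for the norm } |x| + \frac{1}{N} \sum_{i = 1}^N |y_i|.
\end{equation}
The integrand $f(\cdot, \cdot, i) = \psi_i$ satisfies Assumption~H, and $\I = F$. The bound on $\rho_{k + 1}$ follows from \eqref{eq:Rescaled} and $\| y \|_1 \le \| y \|_p$. The bound on $\rho_k$ follows from Lemma~\ref{lem:Bad}(i).

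For larger $d$ and $m$, let all functions ignore the additional coordinates. The upper bound is unchanged, and the lower bound follows by restricting a quasidifferential to the subspace where these coordinates vanish.
\end{proof}

\begin{remark}
For $k = 1$ the theorem says that the quasidifferential from \cite{Dolgopolik} can be almost $N$ times larger than necessary, however the codifferential of the integrand is chosen. In these examples, allowing pairs of scenarios to interact recovers almost the whole factor $N$.
\end{remark}

\section{General Probability Spaces}
\label{sect:General}

With infinitely many scenarios, the loss in radius turns into nonexistence of quasidifferentials of a given order. We prove this first, and then show that it requires two first stage variables.

\subsection{Functionals with a Prescribed Least Order}
\label{subsect:Examples}

\begin{theorem} \label{thrm:Nonatomic}
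Let $P$ be nonatomic, $d \ge 2$, and $\kappa \in \{ 2, 3, \ldots \} \cup \{ \infty \}$. There is a nonnegative integrand $f$, directionally differentiable in $(x, y)$ everywhere and satisfying Assumption~H with moduli $(1, 1)$, such that for every $p \in [1, \infty]$:
\begin{enumerate}
\item $\I$ is a difference of two Lipschitz sublinear functions on $X$, and hence is quasidifferentiable at every point;
\item the least order of a quasidifferential of $\I$ at the origin equals $\kappa$.
\end{enumerate}
In addition, one can ensure either one of the following properties:
\begin{enumerate}
\item[(a)] $f(\cdot, \cdot, \omega)$ is piecewise linear for all $\omega$, and $f$ is a difference of two sublinear integrands with moduli $(\beta, 1)$, where $\E[\beta^r] < \infty$ for all $r \in (0, 1)$;
\item[(b)] there is no $\omega$ for which $f(\cdot, \cdot, \omega)$ is quasidifferentiable at the origin.
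\end{enumerate}
\end{theorem}

\begin{proof}
As before, it suffices to consider $d = 2$ and $m = 1$. For each $j \ge 1$ apply the construction of Section~\ref{sect:Finite}, including the final rescaling, with
\[
  k_j = \min\{ j, \kappa - 1 \}, \qquad N_j = 8^j k_j, \qquad \varepsilon_j = 8^{-j}, \qquad \Theta_j = (\varepsilon_{j + 1}, \varepsilon_j).
\]
Denote the resulting objects by $\psi_{ji}$, $F_j$, $S_j$, $T_j$ and $U_j$. The sectors $U_j$ are pairwise disjoint, and the constant in \eqref{eq:Rescaled} equals $3 \cdot 8^{-j}$.

To obtain (a), let $\Omega_1, \Omega_2, \ldots$ be a partition of $\Omega$ with $P(\Omega_j) = 2^{-j}$. To obtain (b), let $\Omega_j = \Omega$ for all $j$. In both cases split $\Omega_j$ into $N_j$ sets $A_{ji}$ of equal probability, put $\lambda_j = j 2^j$, and define
\[
  f(x, y, \omega) = \sum_{j = 1}^{\infty} \lambda_j \sum_{i = 1}^{N_j} \one_{A_{ji}}(\omega) \, \psi_{ji}(x, y).
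\]
For each $\omega$ this is a series of positively homogeneous piecewise linear functions, whose Lipschitz constants sum to at most $\sum_j j 4^{-j} < 1$. Together with \eqref{eq:Psi}, this gives Assumption~H with moduli $(1, 1)$. It also shows that the directional derivatives of $f$ exist and can be computed termwise.

Let $P_{ji}$ be $P$ conditioned on $A_{ji}$. Put
\[
  \widehat{S}_j(x, y) = P(\Omega_j) \int S_j\big( x, y(\omega_1), \ldots, y(\omega_{N_j}) \big) \, dP_{j1}(\omega_1) \cdots dP_{j N_j}(\omega_{N_j}),
\]
and define $\widehat{T}_j$ in the same way. These functions are sublinear. Since $P(A_{ji}) = P(\Omega_j) / N_j$, they are $3 \cdot 8^{-j}$-Lipschitz for the norm $|x| + \| y \|_1$, and
\[
  \widehat{T}_j(x, y) - \widehat{S}_j(x, y) = \sum_{i = 1}^{N_j} \int_{A_{ji}} \psi_{ji}(x, y(\omega)) \, dP(\omega).
\]
Hence the series $\sum_j \lambda_j \widehat{T}_j$ and $\sum_j \lambda_j \widehat{S}_j$ converge to Lipschitz sublinear functions with difference $\I$, which proves the first statement. By Lemma~\ref{lem:Good}, $\widehat{S}_j$ and $\widehat{T}_j$ are finite sums of expectations \eqref{eq:Multiple} of multiplicity at most $k_j + 1 \le \kappa$. By Remark~\ref{rmrk:Order}(i), the quasidifferential just obtained has order at most $\kappa$.

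Suppose that $\I$ has a quasidifferential $(T, S)$ at the origin of order $k < \kappa$ and radius $L$. Take any $j > k$, so that $k_j \ge k$. Restrict $T$ and $S$ to the random variables $y = \sum_i y_i \one_{A_{ji}}$. The restrictions have order at most $k_j$. By \eqref{eq:Psi}, for $x \in U_j$ only the $j$-th term of $f$ can be nonzero, and so
\[
  T(x, y) - S(x, y) = \lambda_j P(\Omega_j) F_j(x, y_1, \ldots, y_{N_j}) \quad \forall x \in U_j.
\]
Lemma~\ref{lem:Bad}(i) yields $L \ge \lambda_j P(\Omega_j) (1 - \varepsilon_j) \ge j / 2$. This is impossible for large $j$, and the second statement follows.

In case (a), let $e_i$ be the $i$-th coordinate vector of $\R^{N_j}$. For $\omega \in A_{ji}$ one has
\[
  f(x, y, \omega) = \lambda_j \psi_{ji}(x, y) = \lambda_j N_j T_j(x, y e_i) - \lambda_j N_j S_j(x, y e_i).
\]
By \eqref{eq:Rescaled}, both terms on the right have Lipschitz constant at most $3 k_j \lambda_j \le 3 j^2 2^j$ in $x$ and at most $3 j 4^{-j} \le 1$ in $y$. It remains to note that $\sum_j 2^{-j} (3 j^2 2^j)^r < \infty$ for $r < 1$.

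In case (b), suppose that $f(\cdot, \cdot, \omega) = t - s$ for some $\omega$, with $t$ and $s$ sublinear and $L$-Lipschitz. For every $j$ there is $i$ with $\omega \in A_{ji}$, and then $t - s = \lambda_j \psi_{ji}$ for $x \in U_j$. Lemma~\ref{lem:Bad}(ii), applied to $s(x, y_i) / \lambda_j$, gives $L \ge \lambda_j / 2$ for all $j$, a contradiction.
\end{proof}

\begin{remark}
(i)~The integrand in (a) satisfies all of \cite[Assumption~1]{Dolgopolik}, except that the majorant $\beta_N$ in the growth condition on the codifferential lies in every $L^r$, $r < 1$, instead of $L^1$. To see this, assign to each sublinear component $t$ the hypodifferential $\{ (\langle v, z \rangle - t(z), v) \mid v \in \partial t(0) \}$, which is Hausdorff continuous in $z = (x, y)$. Thus for $d \ge 2$ the exponent $1$ in that condition cannot be lowered. This remains so even if $\I$ is assumed to be DC and the formula is allowed to contain expectations of any fixed multiplicity.

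(ii)~Since $f \ge 0$, the origin is a global minimizer of $\I$, and $\I$ is the penalty term $\E[\max\{ 0, f \}]$ of the constraint $f \le 0$. Hence a constraint that is piecewise linear and $1$-Lipschitz in each scenario can have a DC penalty term with no DC decomposition of finite order (cf.\ \cite[Remark~6]{Dolgopolik}).
\end{remark}

\subsection{A Scalar First Stage}
\label{subsect:Scalar}

The next result shows that Theorems~\ref{thrm:Finite} and \ref{thrm:Nonatomic} do not extend to $d = 1$.

\begin{theorem} \label{thrm:Scalar}
Let $d = 1$, let the probability space be arbitrary, and let $f$ satisfy Assumption~H. If $\I$ has a quasidifferential of radius $L$ at the origin, then almost surely $f = t - s$, where $t$ and $s$ are sublinear integrands with moduli $(\beta, \gamma)$ such that
\[
  \| \beta \|_1 \le 20 L, \qquad \| \gamma \|_{p'} \le 4 L.
\]
In particular, $\rho_1(\I) \le 20 \rho(\I)$.
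\end{theorem}

The assumption $d = 1$ enters through the following lemma.

\begin{lemma} \label{lem:OneScenario}
Let $\sigma_1$ and $\sigma_2$ be sublinear functions on $\R \times \R^m$, and let
\begin{align*}
  \delta &= \sup\big\{ \sigma_j(e, 0) - \sigma_j'((0, u); (e, 0)) \bigm| j = 1, 2, \ e = \pm 1, \ u \in \R^m \big\},
  \\
  \chi &= \max\big\{ \sigma_j(0, u) \bigm| j = 1, 2, \ |u| = 1 \big\}.
\end{align*}
Then the function $\phi(x, u) = (\sigma_1 - \sigma_2)(x, u) - (\sigma_1 - \sigma_2)(x, 0)$ is a difference of two sublinear functions that are $2 \delta$-Lipschitz in $x$ and $\chi$-Lipschitz in $u$.
\end{lemma}

\begin{proof}
Put $b_{j, e} = \inf_u \sigma_j'((0, u); (e, 0))$, which is finite since $\sigma_j$ is Lipschitz, and
\[
  \tilde{\sigma}_j(x, u) = \sigma_j(x, u) - b_{j, 1} \, x_+ - b_{j, -1} \, (-x)_+.
\]
For $\tau \ge 0$ the slopes of the convex function $\tau \mapsto \sigma_j(e \tau, u)$ lie between $b_{j, e}$ and $\sigma_j(e, 0)$. So on the half-space $\tau \ge 0$ the function $(\tau, u) \mapsto \tilde{\sigma}_j(e \tau, u)$ is jointly convex, and its slopes in $\tau$ lie in $[0, \delta]$. By monotonicity in $\tau$,
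\[
  \tilde{\sigma}_j(x, u) = \max_{e = \pm 1} \tilde{\sigma}_j\big( e \, (e x)_+, u \big),
\]
and both functions under the maximum are convex. Thus $\tilde{\sigma}_j$ is sublinear and $\delta$-Lipschitz in $x$. It is $\chi$-Lipschitz in $u$, because $\sigma_j(x, u) - \sigma_j(x, u') \le \sigma_j(0, u - u')$. Finally,
\[
  \phi(x, u) = \big[ \tilde{\sigma}_1(x, u) + \tilde{\sigma}_2(x, 0) \big] - \big[ \tilde{\sigma}_2(x, u) + \tilde{\sigma}_1(x, 0) \big]. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:Scalar}]
Let $\I = T_0 - S_0$ with $L$-Lipschitz sublinear $T_0$ and $S_0$.

\textbf{Finite case.} Let $\Omega = \{ 1, \ldots, N \}$ and $\mu_i = P(\{ i \}) > 0$. We eliminate the scenarios one by one with iterated directional derivatives, as in lexicographic differentiation \cite{Nesterov}. For vectors $u_i \in \R^m$ specified below, put
\[
  \zeta_i = (0, u_i \one_{\{ i \}}), \qquad T_i = T_{i - 1}'(\zeta_i; \cdot), \qquad S_i = S_{i - 1}'(\zeta_i; \cdot).
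\]
These functions are sublinear, and
\begin{equation} \label{eq:Faces}
  \partial T_i(0) = \{ v \in \partial T_{i - 1}(0) \mid \langle v, \zeta_i \rangle = T_{i - 1}(\zeta_i) \},
\end{equation}
with the same formula for $S_i$. In particular, $T_i \le T_{i - 1}$ and $S_i \le S_{i - 1}$.

For $j > i$ the function $f(x, y_j, j)$ is positively homogeneous and invariant under shifts along $\zeta_i$, so it coincides with its directional derivative at $\zeta_i$. By induction, $T_i - S_i - \sum_{j > i} \mu_j f(x, y_j, j)$ depends only on $x, y_1, \ldots, y_i$. Apply Lemma~\ref{lem:OneScenario} to
\[
  \sigma_1(x, u) = T_{i - 1}(x, u \one_{\{ i \}}), \qquad \sigma_2(x, u) = S_{i - 1}(x, u \one_{\{ i \}}),
\]
and denote the corresponding constants by $\delta_i$ and $\chi_i$. The preceding observation and the third part of Assumption~H give $\phi = \mu_i f(\cdot, \cdot, i)$. Hence $f(\cdot, \cdot, i) = t_i - s_i$, where $t_i$ and $s_i$ are sublinear, $(2 \delta_i / \mu_i)$-Lipschitz in $x$ and $(\chi_i / \mu_i)$-Lipschitz in $u$. All these objects are determined by $u_1, \ldots, u_{i - 1}$.

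To choose $u_i$, toss a fair coin, independently of the previous tosses. On heads, take $u_i$ for which one of the four differences in the definition of $\delta_i$ is at least $4 \delta_i / 5$. On tails, take a unit vector $u_i$ attaining the maximum in the definition of $\chi_i$. Let $H \subseteq \Omega$ be the set of steps with heads.

The numbers $\Pi_i = (T_i + S_i)(1, 0) + (T_i + S_i)(-1, 0)$ are nonincreasing and lie in $[0, 4 L]$. For $i \in H$ one has $\Pi_{i - 1} - \Pi_i \ge 4 \delta_i / 5$. Therefore
\begin{equation} \label{eq:Heads}
  \sum_{i \in H} \delta_i \le 5 L.
\end{equation}
Next take $v \in \partial T_N(0)$ and $w \in \partial S_N(0)$. Their $y$-components $v_y, w_y \in L^{p'}$ have norm at most $L$. By \eqref{eq:Faces}, for $i \notin H$
\[
  \chi_i = \max\{ \langle v, \zeta_i \rangle, \langle w, \zeta_i \rangle \} \le \mu_i \big( |v_y(i)| + |w_y(i)| \big).
\]
Consequently,
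\begin{equation} \label{eq:Tails}
  \big\| \big( \one_{\Omega \setminus H}(i) \, \chi_i / \mu_i \big)_{i \in \Omega} \big\|_{p'} \le 2 L.
\end{equation}

Let $t(\cdot, \cdot, i)$, $s(\cdot, \cdot, i)$, $\beta(i)$ and $\gamma(i)$ be the averages of $t_i$, $s_i$, $2 \delta_i / \mu_i$ and $\chi_i / \mu_i$ over all $2^N$ outcomes. Then $t$ and $s$ are sublinear with moduli $(\beta, \gamma)$, and $f = t - s$. The $i$-th toss is independent of $\delta_i$ and $\chi_i$. So averaging \eqref{eq:Heads} gives $\| \beta \|_1 \le 20 L$. Averaging \eqref{eq:Tails} and using the convexity of the norm gives $\| \gamma \|_{p'} \le 4 L$.

\textbf{General case.} Let $D = \mathbb{Q}^{1 + m}$. Choose increasing finite $\sigma$-algebras $\mathfrak{A}_l \subseteq \mathfrak{A}$ such that all functions $f(z, \cdot)$, $z \in D$, are measurable with respect to the $\sigma$-algebra generated by their union. Let $f^l$ be obtained by averaging $f$ over the atoms of $\mathfrak{A}_l$ of positive probability. By the martingale convergence theorem, $f^l(z, \cdot) \to f(z, \cdot)$ almost surely for each $z \in D$. Restricting $T_0$ and $S_0$ to $\mathfrak{A}_l$-measurable $y$ and applying the finite case, we obtain $f^l = t^l - s^l$. Here $t^l$ and $s^l$ are sublinear integrands with moduli $(\beta^l, \gamma^l)$, and $\| \beta^l \|_1 \le 20 L$, $\| \gamma^l \|_{p'} \le 4 L$.

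Koml\'{o}s' theorem \cite{Komlos} states that every bounded sequence in $L^1$ has a subsequence such that the Ces\`{a}ro means of each further subsequence converge almost surely to an integrable function. Apply it to the countably many $L^1$-bounded sequences $\beta^l$, $\gamma^l$ and $s^l(z, \cdot)$, $z \in D$, and pass to a diagonal subsequence. Let $\beta$ and $\gamma$ be the limits of the means of $\beta^l$ and $\gamma^l$.

For a.e.\ $\omega$ the Ces\`{a}ro means of $s^l$ and of $t^l = s^l + f^l$ are sublinear, have bounded Lipschitz constants, and converge on $D$. Hence they converge everywhere to sublinear integrands $s$ and $t$ with moduli $(\beta, \gamma)$. The equality $t - s = f$ holds on $D$, and by continuity everywhere. The bounds on $\beta$ and $\gamma$ follow from Fatou's lemma (for $p' = \infty$ the bound on $\gamma$ is immediate). The expectations of $t$ and $s$ form a quasidifferential of $\I$ of order at most one and radius at most $20 L$.
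\end{proof}

\section{Conclusions}

Under Assumption~H, the reach of the scenario-wise formula for a quasidifferential of a two-stage expectation functional is decided by the dimension of the first stage. For $d = 1$ such a formula is available whenever the functional is quasidifferentiable, and its radius can be made optimal up to a constant. For $d \ge 2$, formulae coupling $k$ out of $N$ equally likely scenarios lose the factor $N/k$ in the worst case. On a nonatomic space each additional interacting scenario then covers new functionals, and some DC functionals are covered by no finite order.

Two quantitative questions remain. We did not try to optimize the constant $20$ in Theorem~\ref{thrm:Scalar}. Also, the integrands in Theorem~\ref{thrm:Finite} have at least $q^N$ linear pieces, and we do not know how large the loss can be when the number of pieces is polynomial in $N$.

\end{document}
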